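# A Short Convergence Proof for the SQP Method in the Optimal Control of a Nonlinear Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Tröltzsch's theorem on the SQP method for a control-constrained boundary control problem for the one-dimensional heat equation. The assumptions are the original ones: the boundary nonlinearity and its first two derivatives are bounded and Lipschitz, and a second order condition holds in all control directions. So is the conclusion, local quadratic convergence of state, control and adjoint state in the maximum norm. The proof needs no preliminary Hölder estimate, no perturbed control problem and no theory of generalized equations.

**AMS subject classification.** 49M15, 49K20, 90C55.

**Keywords.** Sequential quadratic programming, Lagrange–Newton method, boundary control, heat equation, control constraints, quadratic convergence.

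## 1 Introduction

Sequential quadratic programming (SQP) replaces a nonlinear control problem by a sequence of linear-quadratic ones. Its convergence in function spaces was studied by Alt [1] and, for weakly singular integral equations, by Alt, Sontag and Tröltzsch [2]. Tröltzsch [12] proved local quadratic convergence for the parabolic problem (P) below. He first derives a Hölder estimate for the new iterate. He then proves Lipschitz stability for a perturbed quadratic problem posed at the optimal solution, and shows that the new iterate solves such a problem. The perturbation contains the new iterate itself, so the order two is reached by successive improvement.

Later proofs, such as those of Tröltzsch [13] and Hoppe and Neitzel [7], use Newton's method for generalized equations. They need the stability of the perturbed problem, in the form of Robinson's strong regularity [11], together with an abstract convergence theorem. Casas and Mateos dispense with the abstract theorem, both for a variant that iterates on the control alone [3] and for a bilinear boundary control problem [4]. The argument in [3] still uses a perturbed problem whose perturbation depends on the new iterate. These papers treat other or more general equations under weaker second order conditions, which we do not attempt here.

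Our purpose is to prove the main result of [12], Theorems 6.1 and 6.2 there, without any of these intermediate stages. We subtract the optimality system of (P) from that of the subproblem and keep the coefficients of the *current* iterate. The remainders then do not involve the new iterate, and Taylor's formula shows at once that they are of second order. One pointwise inequality gives both the $L_2$-estimate and the $L_\infty$-estimate of the error. The twelve auxiliary statements in Sections 4 and 5 of [12] are replaced by a single lemma on the solvability of the subproblem. The theory of weakly singular integral equations is not needed either.

The individual devices are known. Comparing the variational inequality of the subproblem with that of the solution is the classical approach to Newton's method for strongly convex or strongly monotone problems; cf. Levitin and Polyak [8] and Pang and Chan [10]. For the view of the solution as an approximate solution of the Newton subproblem, cf. also [6, Chapter 2]. From [12] we take the Fourier series bound in Lemma 2.1, the persistence of coercivity in Lemma 4.1, and the idea of passing from $L_2$ to $L_\infty$ by smoothing and pointwise optimality. All of these are proved below. Only the basic facts on linear equations in $W(0,T)$ are quoted.

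The problem is the following.

**(P)** Minimize

$$f(\theta,u)=\frac12\int_0^T(\theta(t,1)-q(t))^2dt+\frac\lambda2\int_0^Tu(t)^2dt \tag{1.1}$$

subject to

$$\begin{aligned}\theta_t&=\theta_{xx}\quad\text{in } Q=(0,T)\times(0,1),\\ \theta(0,x)&=0,\qquad \theta_x(t,0)=0,\\ \theta_x(t,1)&=b(\theta(t,1))+u(t),\end{aligned} \tag{1.2}$$

and to $u\in U^{ad}=\{u\in L_\infty(0,T):|u|\le1\text{ a.e.}\}$.

Here $T>0$, $\lambda>0$ and $q\in L_\infty(0,T)$. The function $b\in C^2(\mathbb R)$ satisfies

$$|b^{(i)}(s)|\le c_b,\qquad |b^{(i)}(s)-b^{(i)}(s')|\le c_l|s-s'|\qquad(s,s'\in\mathbb R,\ i=0,1,2). \tag{1.3}$$

This is the boundedness and Lipschitz assumption of [12]; the factor $|s-s'|$ is missing from formula (1.4) there by a misprint.

**Notations:** We write $L_r=L_r(0,T)$, with norm $\|\cdot\|_r$. The inner product of $L_2$ is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the operator norm on $L_2$. The norm of $C(\bar Q)$ is also written $\|\cdot\|_\infty$, and the norm of a triplet is the sum of the norms of its components. We put $H=L_2(0,1)$, $V=H^1(0,1)$, and use $(\cdot\,;\cdot)$ for the inner product of $H$ and the pairing of $V^*$ with $V$. The trace $\theta(\cdot,1)$ is denoted by $\tau\theta$. Constants $c$ may change from line to line. They depend only on the data and, from Section 3 on, on the reference solution and the constant $\delta$ in (SSC).

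## 2 Weak solutions and trace estimates

Let $W(0,T)=\{\theta\in L_2(0,T;V):\theta_t\in L_2(0,T;V^*)\}$. We use two standard facts, see [9, Chapter III] or [5, Chapter XVIII].

**(W1)** $W(0,T)\subset C([0,T];H)$, and for $\theta,y\in W(0,T)$

$$\int_0^T\{(\theta_t;y)+(y_t;\theta)\}\,dt=(\theta(T);y(T))-(\theta(0);y(0)).$$

**(W2)** Let $\alpha(t;\cdot,\cdot)$ be bilinear forms on $V$, measurable in $t$ and of norm at most $M$, with $\alpha(t;v,v)\ge\frac12\|v\|_V^2-M\|v\|_H^2$. For each $\ell\in L_2(0,T;V^*)$, exactly one $\theta\in W(0,T)$ satisfies $\theta(0)=0$ and $(\theta_t;v)+\alpha(t;\theta,v)=(\ell;v)$ for all $v\in V$ and almost all $t$. Moreover,

$$\|\theta\|_{C([0,T];H)}+\|\theta\|_{L_2(0,T;V)}\le c(M,T)\,\|\ell\|_{L_2(0,T;V^*)}.$$

We call $\theta\in W(0,T)$ a *forward solution with flux* $G\in L_2$ if

$$(\theta_t;v)+(\theta_x;v_x)=G(t)v(1),\qquad\theta(0)=0 \tag{2.1}$$

for all $v\in V$ and almost all $t$. Likewise, $y\in W(0,T)$ is a *backward solution with flux* $G$ if

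$$-(y_t;v)+(y_x;v_x)=G(t)v(1),\qquad y(T)=0. \tag{2.2}$$

A weak solution of (1.2) is a forward solution with flux $b(\tau\theta)+u$.

**Lemma 2.1** *Let $\|\beta\|_\infty\le c_b$ and $g\in L_2$. There is exactly one forward solution $\theta$ with flux $\beta\,\tau\theta+g$, and*

$$\|\tau\theta\|_4\le c\,\|g\|_2. \tag{2.3}$$

*If $g\in L_4$, then $\theta\in C(\bar Q)$ and*

$$\|\theta\|_\infty\le c\,\|g\|_4. \tag{2.4}$$

*The constants depend only on $c_b$ and $T$. The same statements hold for backward solutions.*

Proof: For $v\in V$,

$$v(1)^2=\int_0^1(xv^2)_x\,dx\le3\|v\|_H\|v\|_V. \tag{2.5}$$

By (2.5) and Young's inequality, (W2) applies to $\alpha(t;\theta,v)=(\theta_x;v_x)-\beta(t)\theta(1)v(1)$ and $(\ell;v)=g(t)v(1)$, with $M$ depending only on $c_b$. This gives existence and uniqueness. Squaring (2.5) and integrating, we get

$$\|\tau\theta\|_4^4\le9\,\|\theta\|^2_{C([0,T];H)}\|\theta\|^2_{L_2(0,T;V)}\le c\,\|g\|_2^4 .$$

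Now let $g\in L_4$. By (2.3), the flux $G=\beta\,\tau\theta+g$ satisfies $\|G\|_4\le c\|g\|_4$. Expand $\theta(t)=\sum_{n\ge0}\phi_n(t)v_n$ in the orthonormal basis $v_0=1$, $v_n=\sqrt2\cos n\pi x$ of $H$. Taking $v=v_n$ in (2.1) gives $\phi_n'+n^2\pi^2\phi_n=v_n(1)G$ and $\phi_n(0)=0$. Hölder's inequality with exponents $4/3$ and $4$ yields

$$|\phi_n(t)v_n(x)|\le2\int_0^te^{-n^2\pi^2(t-s)}|G(s)|\,ds\le c\,(1+n)^{-3/2}\|G\|_{L_4(0,t)}.$$

Hence the series converges uniformly on $\bar Q$, its sum is continuous, and

$$|\theta(t,x)|^4\le c\int_0^t|G(s)|^4ds. \tag{2.6}$$

This proves (2.4). The substitution $t\mapsto T-t$ gives the backward case. □

In the situation of Lemma 2.1 we write $S_\beta g=\tau\theta$. By (2.3), the linear operators $S_\beta$ are uniformly bounded on $L_2$.

**Lemma 2.2** *Let $\|\beta\|_\infty,\|\tilde\beta\|_\infty\le c_b$ and $g\in L_2$. The backward solution $y$ with flux $\beta\,\tau y+g$ has the trace $\tau y=S_\beta^*g$. Moreover,*

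$$\|S_\beta-S_{\tilde\beta}\|\le c\,\|\beta-\tilde\beta\|_\infty. \tag{2.7}$$

Proof: Let $h\in L_2$, and let $\theta$ be the forward solution with flux $\beta\,\tau\theta+h$. Take $v=y(t)$ in (2.1) and $v=\theta(t)$ in (2.2), subtract, and integrate. By (W1), $0=\langle h,\tau y\rangle-\langle g,S_\beta h\rangle$, which is the first claim. Writing the flux of $\theta$ as $\tilde\beta\,\tau\theta+h+(\beta-\tilde\beta)\tau\theta$, we find $S_\beta h-S_{\tilde\beta}h=S_{\tilde\beta}((\beta-\tilde\beta)S_\beta h)$. This gives (2.7). □

**Lemma 2.3** *For every $u\in L_\infty$, (1.2) has exactly one weak solution, and it belongs to $C(\bar Q)$.*

Proof: A weak solution has bounded flux, so it is continuous by Lemma 2.1. For $z\in C[0,T]$, let $\Phi z$ be the trace of the forward solution with flux $b(z)+u$. Weak solutions correspond one-to-one to fixed points of $\Phi$. By (2.6) and (1.3),

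$$|\Phi z-\Phi\tilde z|^4(t)\le c\int_0^t|z-\tilde z|^4ds,\qquad\text{hence}\qquad\|\Phi^nz-\Phi^n\tilde z\|_\infty^4\le\frac{(cT)^n}{n!}\|z-\tilde z\|_\infty^4 .$$

A power of $\Phi$ is therefore a contraction, and $\Phi$ has exactly one fixed point. □

## 3 Optimality conditions

Let $u_o$ be an optimal control for (P); local optimality in $L_\infty$ is enough. Let $\theta_o$ be its state and $z_o=\tau\theta_o$. The *adjoint state* $y_o$ is the backward solution with flux

$$\beta_o\,p_o+z_o-q,\qquad\text{where}\quad\beta_o=b'(z_o),\quad p_o=\tau y_o. \tag{3.1}$$

It exists, is unique and is continuous by Lemma 2.1. Throughout, the letter $z$ stands for traces of states and $p$ for traces of adjoint states. The first order condition is standard, and we include its proof.

**Lemma 3.1** *For every $u\in U^{ad}$,*

$$(\lambda u_o+p_o)(u-u_o)\ge0\quad\text{a.e. on }(0,T). \tag{3.2}$$

Proof: Put $h=u-u_o$. For $0<s\le1$, let $z_s$ be the trace of the state belonging to $u_o+sh$. Subtracting the state equations gives

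$$z_s-z_o=sS_{\beta_s}h,\qquad\beta_s=\int_0^1b'(z_o+\sigma(z_s-z_o))\,d\sigma .$$

By (2.4), $\|z_s-z_o\|_\infty\le cs$, so $\|\beta_s-\beta_o\|_\infty\le cs$. By (2.7), $(z_s-z_o)/s\to S_{\beta_o}h$ in $L_2$ as $s\downarrow0$. The right derivative of the cost at $s=0$ is nonnegative. In view of Lemma 2.2, this means

$$0\le\langle z_o-q,S_{\beta_o}h\rangle+\lambda\langle u_o,h\rangle=\langle\lambda u_o+p_o,u-u_o\rangle .$$

Apply this inequality to the admissible control that equals $u$ where (3.2) fails and $u_o$ elsewhere. It follows that (3.2) fails only on a null set. □

Put $a_o=1+p_o\,b''(z_o)$. We assume the *second order sufficient condition* of [12].

**(SSC)** There is $\delta>0$ such that

$$\int_0^Ta_o\,(S_{\beta_o}h)^2dt+\lambda\|h\|_2^2\ge\delta\|h\|_2^2\qquad\text{for all }h\in L_2.$$

In terms of the operator $A_o=\lambda I+S_{\beta_o}^*a_oS_{\beta_o}$, this reads $\langle A_oh,h\rangle\ge\delta\|h\|_2^2$.

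## 4 SQP method and solvability of the subproblems

The iterates lie in

$$X=(W(0,T)\cap C(\bar Q))\times L_\infty\times(W(0,T)\cap C(\bar Q)),$$

which we equip with the norm $\|\cdot\|_\infty$. Let $w_o=(\theta_o,u_o,y_o)$. For $w=(\theta_w,u_w,y_w)\in X$ we put

$$z_w=\tau\theta_w,\qquad p_w=\tau y_w,\qquad\beta_w=b'(z_w),\qquad a_w=1+p_w\,b''(z_w),$$

$$A_w=\lambda I+S_{\beta_w}^*a_wS_{\beta_w},\qquad\varepsilon_w=\|z_w-z_o\|_\infty+\|p_w-p_o\|_\infty\le\|w-w_o\|_\infty .$$

One step of the method, started at $w$, solves the following problem [12, (4.2), (4.3)], in which $z=\tau\theta$.

**$(QP)_w$** Minimize

$$\int_0^T\Big\{(z_w-q)(z-z_w)+\lambda u_w(u-u_w)+\frac{a_w}2(z-z_w)^2+\frac\lambda2(u-u_w)^2\Big\}\,dt \tag{4.1}$$

over $u\in U^{ad}$, where $\theta$ is the forward solution with flux

$$b(z_w)+\beta_w(z-z_w)+u. \tag{4.2}$$

Let $(\bar\theta,\bar u)$ be a solution and $\bar z=\tau\bar\theta$. Its *Lagrange multiplier*, or adjoint state, is the backward solution $\bar y$ with flux

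$$\beta_w\,\bar p+z_w-q+a_w(\bar z-z_w),\qquad\text{where}\quad\bar p=\tau\bar y. \tag{4.3}$$

This is the system (4.4) of [12]. The new iterate is $\bar w=(\bar\theta,\bar u,\bar y)$.

**Lemma 4.1** *Assume (1.3) and (SSC). There is $\rho\in(0,1]$ such that, for all $w\in X$ with $\varepsilon_w\le\rho$, we have $\|a_w\|_\infty\le c$ and*

$$\langle A_wh,h\rangle\ge\frac\delta2\|h\|_2^2\qquad\text{for all }h\in L_2. \tag{4.4}$$

*For these $w$, $(QP)_w$ has exactly one solution, $\bar w$ belongs to $X$, and for every $u\in U^{ad}$*

$$(\lambda\bar u+\bar p)(u-\bar u)\ge0\quad\text{a.e. on }(0,T). \tag{4.5}$$

Proof: Let $\varepsilon_w\le1$. By (1.3), $\|\beta_w-\beta_o\|_\infty+\|a_w-a_o\|_\infty\le c\,\varepsilon_w$. Hence $\|a_w\|_\infty\le c$, and (2.7) gives $\|A_w-A_o\|\le c\,\varepsilon_w$. For small $\rho$, (4.4) follows from (SSC).

Insert $z=S_{\beta_w}(u+b(z_w)-\beta_wz_w)$ in (4.1). The result is a continuous quadratic functional of $u\in L_2$ with Hessian $A_w$. By (4.4) it has exactly one minimizer $\bar u$ on the closed convex set $U^{ad}$. Lemma 2.1, applied first to $\bar\theta$ and then to $\bar y$, shows that $\bar w\in X$. By Lemma 2.2, the gradient of the functional at $\bar u$ is

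$$\lambda\bar u+S_{\beta_w}^*\big(z_w-q+a_w(\bar z-z_w)\big)=\lambda\bar u+\bar p .$$

Thus $\langle\lambda\bar u+\bar p,u-\bar u\rangle\ge0$ for all $u\in U^{ad}$. The pointwise form (4.5) follows as in Lemma 3.1. □

## 5 Quadratic convergence of the SQP method

The set $N=\{w\in X:\varepsilon_w\le\rho\}$ contains the ball of radius $\rho$ around $w_o$ in $X$. The next statement is Theorem 6.1 of [12].

**Theorem 5.1** *Assume (1.3) and (SSC). There is $\nu>0$ such that, for every $w\in N$, the unique solution of $(QP)_w$ and its multiplier satisfy*

$$\|\bar w-w_o\|_\infty\le\nu\,\varepsilon_w^2\le\nu\,\|w-w_o\|_\infty^2 . \tag{5.1}$$

Proof: Write $S=S_{\beta_w}$, $\varepsilon=\varepsilon_w$ and

$$h=\bar u-u_o,\qquad\zeta=\bar z-z_o,\qquad\eta=\bar p-p_o .$$

a) *Subtraction of the optimality systems.* By (4.2) and (1.2), $\bar\theta-\theta_o$ is a forward solution with flux $\beta_w\zeta+h+e$. By (4.3) and (3.1), $\bar y-y_o$ is a backward solution with flux $\beta_w\eta+a_w\zeta+d$. Here

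$$\begin{aligned}e&=b(z_w)+b'(z_w)(z_o-z_w)-b(z_o),\\ d&=p_o\,[\,b'(z_w)+b''(z_w)(z_o-z_w)-b'(z_o)\,]+(p_w-p_o)\,b''(z_w)(z_o-z_w).\end{aligned}$$

These remainders do not contain $\bar w$. Taylor's formula and (1.3) give

$$\|e\|_\infty+\|d\|_\infty\le c\,\varepsilon^2 . \tag{5.2}$$

By the definition of $S$ and Lemma 2.2,

$$\zeta=S(h+e),\qquad\eta=S^*(a_w\zeta+d). \tag{5.3}$$

Adding (3.2) with $u=\bar u$ to (4.5) with $u=u_o$, we obtain

$$(\lambda h+\eta)\,h\le0\quad\text{a.e. on }(0,T). \tag{5.4}$$

b) *Estimate in $L_2$.* By (5.3), $\lambda h+\eta=A_wh+S^*(a_wSe+d)$. We integrate (5.4) and use (4.4) and (5.2):

$$\frac\delta2\|h\|_2^2\le\langle A_wh,h\rangle\le-\langle S^*(a_wSe+d),h\rangle\le c\,\varepsilon^2\|h\|_2 .$$

Hence $\|h\|_2\le c\,\varepsilon^2$.

c) *Estimate in the maximum norm.* Inequality (5.4) also gives $\lambda|h|\le|\eta|$ a.e. Using (2.3), then (2.4), then this pointwise bound, and (2.4) once more, we find

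$$\begin{aligned}\|\zeta\|_4&\le c\,\|h+e\|_2\le c\,\varepsilon^2,\\ \|\bar y-y_o\|_\infty&\le c\,\|a_w\zeta+d\|_4\le c\,\varepsilon^2,\\ \|\bar u-u_o\|_\infty&\le\lambda^{-1}\|\eta\|_\infty\le c\,\varepsilon^2,\\ \|\bar\theta-\theta_o\|_\infty&\le c\,\|h+e\|_4\le c\,\varepsilon^2 .\end{aligned}$$

The sum of the last three lines is (5.1). □

It remains to iterate this estimate.

**(SQP)** *Choose $w_1\in X$. For $k=1,2,\dots$, let $w_{k+1}$ consist of the solution of $(QP)_{w_k}$ and its Lagrange multiplier.*

Let $B_r(w_o)$ be the ball of radius $r$ around $w_o$ in $X$. The following is Theorem 6.2 of [12].

**Theorem 5.2** *Assume (1.3) and (SSC). Let $\gamma>0$ satisfy $\kappa:=\nu\gamma<1$ and $B_{\gamma\kappa}(w_o)\subset N$, as every sufficiently small $\gamma$ does. Then for each $w_1\in B_{\gamma\kappa}(w_o)$, (SQP) determines a unique sequence $\{w_k\}$ in $X$. It stays in $B_{\gamma\kappa}(w_o)$, and*

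$$\|w_k-w_o\|_\infty\le\gamma\,\kappa^{2^k-1}\qquad(k\ge1).$$

Proof: We use the usual induction, as in [12]. The claim holds for $k=1$. If it holds for $k$, then $w_k\in N$, so $w_{k+1}\in X$ exists and is unique by Lemma 4.1. Theorem 5.1 gives

$$\|w_{k+1}-w_o\|_\infty\le\nu\gamma^2\kappa^{2^{k+1}-2}=\gamma\,\kappa^{2^{k+1}-1}<\gamma\kappa .\qquad\square$$

## References

[1] Alt, W.: The Lagrange–Newton method for infinite-dimensional optimization problems. Numer. Funct. Anal. Optim. 11 (1990), 201–224.

[2] Alt, W., Sontag, R., and F. Tröltzsch: An SQP method for optimal control of weakly singular Hammerstein integral equations. Appl. Math. Optim. 33 (1996), 227–252.

[3] Casas, E. and M. Mateos: Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750 (2025).

[4] Casas, E. and M. Mateos: Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method. arXiv:2505.24237 (2025, revised 2026).

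[5] Dautray, R. and J.L. Lions: Mathematical Analysis and Numerical Methods for Science and Technology, vol. 5. Springer, Berlin 1992.

[6] Hinze, M., Pinnau, R., Ulbrich, M., and S. Ulbrich: Optimization with PDE Constraints. Springer 2009.

[7] Hoppe, F. and I. Neitzel: Convergence of the SQP method for quasilinear parabolic optimal control problems. Optim. Eng. 22 (2021), 2039–2085.

[8] Levitin, E.S. and B.T. Polyak: Constrained minimization methods. USSR Comput. Math. and Math. Phys. 6 (1966), 1–50.

[9] Lions, J.L.: Optimal Control of Systems Governed by Partial Differential Equations. Springer, Berlin 1971.

[10] Pang, J.S. and D. Chan: Iterative methods for variational and complementarity problems. Math. Programming 24 (1982), 284–313.

[11] Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. 5 (1980), 43–62.

[12] Tröltzsch, F.: An SQP method for the optimal control of a nonlinear heat equation. Control and Cybernetics 23 (1994).

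[13] Tröltzsch, F.: On the Lagrange–Newton–SQP method for the optimal control of semilinear parabolic equations. SIAM J. Control Optim. 38 (1999), 294–312.
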